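# Self-Terminating Resilient Distributed Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** In retrieval-based resilient averaging, every regular node collects the initial values of all regular nodes despite $f$-locally bounded Byzantine agents. The nodes are stopped by a preset timer that depends on the network size $N$. We show that the timer is unnecessary. In any synchronous directed network where certified propagation succeeds from every regular node, nodes that know only $f$ and their own neighborhood can detect completion by round $N-1$. In the worst case, no deterministic algorithm saves more than $2f$ rounds, even if it knows the graph.

Call a digraph $r$-propagating if spreading with threshold $r$, started from any node and its out-neighbors, covers it. For $r=2f+1$, the regular nodes can learn the exact node set, even asynchronously. For $r=3f+1$, they detect completion within the spreading time, which can be $O(\log N)$ with bounded degree and $\Theta(N)$ adversaries. This threshold is sharp. For $2f+1\le r\le 3f$, every deterministic algorithm that is correct on all $r$-propagating digraphs needs $\Omega(N/(r-2f))$ rounds on one where retrieval itself takes at most four.

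## I. Introduction

Networked control systems often compute an average in order to act on it. When some agents are compromised, the others need a reliable estimate, and they also need to know when that estimate is final.

Safi and Dibaji [1], extending [2], approach resilient averaging through retrieval. Their Secure Accepting and Broadcasting Algorithm (SABA) runs the Certified Propagation Algorithm (CPA) [3], [4] from all nodes at once. On a strongly $(2f+1)$-robust graph [5], it delivers all regular values within $2N-1$ steps. As they point out, the nodes cannot tell when this has happened, so they are given a bound on $N$ and run for the full horizon.

Can the nodes find out for themselves that retrieval is complete? A missing value may belong to a silent adversary, to a node invented by an adversary, or to a regular node whose value is still on its way. Under the $f$-local model, even the total number of adversaries is unknown.

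Tseng, Vaidya and Bhandari [6] characterize the digraphs on which CPA succeeds from a given source, and observe that it then takes at most $N$ rounds. They also show how to replace knowledge of $f$ by knowledge of $N$. Efficiently checkable sufficient conditions appear in [7], [8]. With one regular source, a node simply waits for one value, so our question does not arise.

Stopping and unknown size have been studied under other assumptions. The averaging method of [9] stops in fault-free digraphs of unknown size. AllConcur [10] stops early by tracking missing messages, under crash faults on a known digraph. Byzantine topology discovery [11] and consensus with unknown participants [12], [13] rely on a bound on the *total* number of faults. In [14], neither $N$ nor the number of faults is known, but every node can broadcast to all others. On expanders with arbitrarily placed Byzantine nodes, [15] gives most nodes a constant-factor estimate of $\log N$. We know of no earlier stopping rule or exact count for the $f$-local model in networks of unknown size.

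We prove the following, in the synchronous model unless stated otherwise.

- Whenever SABA succeeds against silent adversaries, completion can be detected by round $N-1$. On $(3f+1)$-propagating digraphs, the same algorithm detects it within the spreading time (Theorem 1).
- On $(2f+1)$-propagating digraphs, the exact node set can be determined, even asynchronously (Theorem 2).
- On $(3f+1)$-propagating digraphs, the nodes can decide one round after SABA's completion time, if they keep relaying afterwards (Theorem 3).
- For deterministic algorithms, the bound $N-1$ is optimal up to $2f$, and the threshold $3f+1$ cannot be lowered (Theorem 4).

We borrow the exchange of neighbor lists from [11], [12], the notion of quorum from Mazières [16], and the duplication technique for lower bounds from [17]. Our main new observations are that the propagation condition forces every quorum to name every regular node, and that a partly forged map of the network still gives safe deadlines.

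Section II sets up the problem and Section III presents the algorithms. Section IV proves the lower bounds and compares the graph conditions. Section V gives an example, and Section VI concludes.

## II. Preliminaries and Problem Statement

### A. Graph Theory

Let $D=(V,E)$ be a loopless digraph with $N\ge2$ nodes. The in- and out-neighbor sets of $u$ are $N_u^-$ and $N_u^+$. A set $S$ is *$r$-reachable* if some $u\in S$ has at least $r$ in-neighbors outside $S$. In a *strongly $r$-robust* digraph, every nonempty $S$ is $r$-reachable or contains a node $u$ with $V\setminus S\subseteq N_u^-$. We say that $S$ *hears* $s$ if $s\in S$ or $s$ has an out-neighbor in $S$.

For $X\subseteq V$, $s\in V$ and $q\ge1$, define
$$P_1^q(s;X)=X\cap(\{s\}\cup N_s^+),$$
$$P_{t+1}^q(s;X)=P_t^q(s;X)\cup\{u\in X:|N_u^-\cap P_t^q(s;X)|\ge q\}.$$

**Definition 1** ($r$-propagating digraph). The *spreading time* $T_r$ is the least $t$ such that $P_t^r(s;V)=V$ for all $s\in V$. The digraph is *$r$-propagating* if $T_r<\infty$.

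This is the single-source condition of [7], [8], imposed at every source. It can be checked in polynomial time by running the process.

### B. Adversarial Model

The nodes are divided into a nonempty set $R$ of regular nodes and a set $A$ of Byzantine nodes. Byzantine nodes may send arbitrary, and different, messages to their out-neighbors. Throughout, $A$ is *$f$-local*: $|N_u^-\cap A|\le f$ for all $u\in R$.

Nodes have distinct labels, which need not be consecutive. A regular node $i$ knows $f$, its label, its initial value $x_i$, and the labels of its in-neighbors. It can identify the immediate sender of a message. There are no signatures.

Let $T_A$ be the least $t$ such that $P_t^{f+1}(s;R)=R$ for all $s\in R$. This is the completion time of SABA when the adversaries are silent. In particular, $T_A<\infty$ is necessary for SABA to tolerate $A$.

**Lemma 1.**

i) $D$ is $r$-propagating if and only if every nonempty set that is not $r$-reachable hears every node. In particular, strongly $r$-robust digraphs are $r$-propagating.

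ii) $P_t^{q+f}(s;V)\cap R\subseteq P_t^q(s;R)$ for all $s\in V$. Hence $T_A\le T_{2f+1}\le T_{3f+1}$.

iii) If $T_A<\infty$, then $T_A\le\max\{1,|R|-1\}$.

*Proof.* i) If the process from $s$ stalls, the unreached set is not $r$-reachable and does not hear $s$. Conversely, the process never enters such a set.

ii) Use induction on $t$. Among any $q+f$ in-neighbors of a regular node, at least $q$ are regular.

iii) If $|R|\ge2$, the first set has at least two nodes, since otherwise the process stalls. Each later step adds a node until $R$ is covered. ∎

### C. Problem Statement

**Definition 2** (Terminating retrieval). Each regular node must irrevocably *decide* on a table of values indexed by labels. All labels in the table must belong to $V$, and each $s\in R$ must appear with the value $x_s$. A node *halts* when it ceases all activity.

As in [1], let the regular values lie in a known safe interval $I$, of length $|I|$, and let $x_a$ be their average. After deciding, node $i$ outputs the average $z_i$ of its entries that lie in $I$. If $a\le|A|$ of these entries are adversarial, then
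$$|z_i-x_a|\le\frac{a}{|R|+a}\,|I|\le\frac{|A|}{N}\,|I|.\tag{1}$$
The output is exact when $a=0$. In general some error is unavoidable, because an adversary may follow the protocol with any value in $I$.

## III. Self-Terminating Resilient Averaging

### A. Retrieval of Records

The *record* of node $u$ is the pair $(x_u,N_u^-)$. Each node keeps a memory that initially contains its own record. It applies the acceptance rule of CPA:

> If no record is stored for label $s$, store one that has been sent for $s$ either by $s$ itself or by $f+1$ distinct in-neighbors. Messages from all rounds so far count.

Fix a regular node $i$ at some moment. Let $K$ be the set of labels in its memory, and let $\Lambda_u$ be the neighbor list stored for $u\in K$.

**Lemma 2.** $K\subseteq V$, and the record stored for each $u\in K\cap R$ is the true one.

*Proof.* Consider the first acceptance by a regular node that violates this. It cannot come directly from the owner of the label. So it comes from $f+1$ in-neighbors, one of which is regular and stored the same entry earlier. This is a contradiction. ∎

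Lists of adversarial nodes may be false and may contain labels outside $V$. We say that $u\in K$ *names* $s$ if $s=u$ or $s\in\Lambda_u$.

**Definition 3** (Quorum). A *quorum* of $i$ is a set $Q\subseteq K$ such that $i\in Q$ and $|\Lambda_u\setminus Q|\le f$ for all $u\in Q$. If a quorum exists, $W$ denotes the set of labels that are named by some member of *every* quorum.

To find a quorum inside a given set, repeatedly delete any node with more than $f$ listed neighbors outside the current set. A quorum exists there exactly when $i$ remains at the end. Applying this to the nodes that do not name $s$ tests whether $s\in W$. Thus $W$ is computable in time polynomial in the size of the memory.

**Lemma 3.**

i) If $T_A<\infty$ and a quorum exists, then $R\subseteq W$.

ii) If $D$ is $(2f+1)$-propagating and a quorum exists, then $V\subseteq W$.

iii) If $R\subseteq K$, then a quorum exists and $W\subseteq V$.

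*Proof.* Let $Q$ be any quorum and let $S=Q\cap R$, which contains $i$. By Lemma 2, each $u\in S$ has at most $f$ in-neighbors outside $Q$.

In particular, $u$ has at most $f$ in-neighbors in $R\setminus S$. If $T_A<\infty$, the subgraph induced by $R$ is $(f+1)$-propagating. By Lemma 1(i), $S$ hears every regular node, so its members name every regular node. This proves i).

An in-neighbor of $u$ outside $S$ is outside $Q$ or in $A$, so there are at most $2f$ of them. Lemma 1(i), applied to $D$, proves ii).

If $R\subseteq K$, then $R$ is a quorum because $A$ is $f$-local. Its members name only nodes of $V$, which proves iii). ∎

The set $W$ tells a node whom to wait for. To learn how long to wait, it simulates propagation on its stored lists.

**Definition 4** (Replay). The *$q$-replay* from $Z\subseteq K$ is the sequence
$$Z_1=Z,\qquad Z_{t+1}=Z_t\cup\{u\in K:|\Lambda_u\cap Z_t|\ge q\}.$$
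Let $d_q(s)$ be the least $t$ with $i\in Z_t$ when $Z$ is the set of nodes naming $s$. If there is no such $t$, set $d_q(s)=\infty$.

**Lemma 4.**

i) An $(f+1)$-replay that starts with no regular node never reaches one. Hence $d_{f+1}(s)<\infty$ implies $s\in V$.

ii) If $s\in R$ and $d_{2f+1}(s)\le t$, then $i\in P_t^{f+1}(s;R)$.

iii) Let $R\subseteq K$ and $s\in V$. If $Z$ contains all regular nodes naming $s$ and $T_{q+f}<\infty$, the $q$-replay from $Z$ reaches $i$ by step $T_{q+f}$. Hence $d_q(s)\le T_{q+f}$.

*Proof.* Regular nodes have true lists, by Lemma 2.

i) The first regular node reached would have $f+1$ adversarial in-neighbors. Also, no regular node names a label outside $V$.

ii) We show that $Z_t\cap R\subseteq P_t^{f+1}(s;R)$. For $t=1$, a regular node naming $s$ is $s$ or an out-neighbor of $s$. A regular node added at step $t+1$ has $2f+1$ in-neighbors in $Z_t$. At least $f+1$ of them are regular, and these lie in $P_t^{f+1}(s;R)$ by induction.

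iii) By induction, $P_t^q(s;R)\subseteq Z_t$. Now apply Lemma 1(ii). ∎

### B. Synchronous Stopping

**Algorithm 1** (Self-terminating SABA). In round $k=1,2,\dots$, node $i$ does the following.

1. Broadcast the memory, receive messages, and apply the acceptance rule.
2. Test whether a quorum exists and
$$k\ge\min\{|W|-1,\ d_{2f+1}(s)\}\quad\text{for all } s\in W\setminus K.\tag{2}$$
3. If so, decide on the stored values, broadcast the memory once more in round $k+1$, and halt.

**Theorem 1.** If $T_A<\infty$, Algorithm 1 achieves terminating retrieval. Every regular node decides by round $\min\{N-1,T_{3f+1}\}$ and halts one round after deciding.

*Proof.* We prove two statements together by induction on $k$. Halted nodes are regarded as keeping their memories.

- $(a_k)$ After round $k$, for every $s\in R$, all nodes of $P_k^{f+1}(s;R)$ hold the record of $s$.
- $(b_k)$ Every regular node that has decided by round $k$ holds all regular records.

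Statement $(a_1)$ is immediate. Assume $(a_k)$ and $(b_k)$, and let $u$ enter the process from $s$ at step $k+1$. If $u$ has already decided, it holds the record by $(b_k)$. Otherwise, $f+1$ regular in-neighbors of $u$ held the record after round $k$. Each has broadcast it by round $k+1$, because a broadcast follows every memory update, including the last. So $u$ holds it after round $k+1$, which proves $(a_{k+1})$.

Next assume $(a_k)$, and let $i$ decide in round $k$. Suppose that some $s\in R$ is not in $K$. By Lemma 3(i), $R\subseteq W$, so (2) applies to $s$. If $k\ge|W|-1$, then $k\ge T_A$ by Lemma 1(iii), and so $i\in P_k^{f+1}(s;R)$. If $k\ge d_{2f+1}(s)$, Lemma 4(ii) gives the same conclusion. Both cases contradict $(a_k)$. Together with the statement for earlier rounds, this proves $(b_k)$. By Lemma 2, all decisions are correct.

Finally, let $k=\min\{N-1,T_{3f+1}\}$. Lemma 1 gives $k\ge T_A$, so a node performing the test in round $k$ has $R\subseteq K$. By Lemma 3(iii), it has a quorum and $W\subseteq V$. Thus $|W|-1\le N-1$, and Lemma 4(iii) gives $d_{2f+1}(s)\le T_{3f+1}$ for all $s\in W$. Hence (2) holds. ∎

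By Lemma 1, the theorem covers every network treated in [1]. The nodes need not know whether $T_{3f+1}$ is finite.

### C. Exact Counting and Asynchrony

The *counting test* holds at $i$ if a quorum exists and $d_{f+1}(s)<\infty$ for all $s\in W$. It does not refer to time.

**Theorem 2.** Let $D$ be $(2f+1)$-propagating. Whenever the counting test holds at a regular node, $W=V$. Moreover:

i) In Algorithm 1, every regular node passes the test by round $T_A$, and no later than its decision.

ii) Suppose that message delays are finite but arbitrary. Let each node apply the acceptance rule and broadcast its memory initially and after every change. Then every regular node eventually passes the test, and it makes at most $N$ broadcasts.

*Proof.* If the test holds, Lemma 3(ii) gives $V\subseteq W$ and Lemma 4(i) gives $W\subseteq V$. By Lemmas 3(iii) and 4(iii), the test holds as soon as $R\subseteq K$. None of these lemmas uses synchrony.

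Part i) now follows from $(a_k)$ and $(b_k)$. For ii), induction on $t$ shows that each node of $P_t^{f+1}(s;R)$ eventually stores the record of $s\in R$. The bound on broadcasts follows from $K\subseteq V$. ∎

The count includes adversaries that never send a message and excludes every invented label.

### D. Deciding One Round after Completion

The time $T_A$ may be smaller than $T_{3f+1}$. Richer records let the nodes decide by round $T_A+1$.

**Algorithm 2.** In round 1, each node $u$ broadcasts $x_u$. It sets $y_u(u)=x_u$. For $s\in N_u^-$, it lets $y_u(s)$ be the value received from $s$, or $\bot$ if there is none. From round 2 on, the nodes spread the records $(y_u,N_u^-)$ by the acceptance rule.

A candidate $x\in\mathbb R\cup\{\bot\}$ for label $s$ is *refuted* at $i$ if the $(f+1)$-replay from
$$\{u\in K: u\text{ names }s,\ y_u(s)\ne x\}$$
reaches $i$. Node $i$ decides once the counting test holds and every $s\in W$ has at most one unrefuted candidate. Its table consists of the unrefuted candidates other than $\bot$. It keeps relaying until round $|W|$, with $W$ taken at the time of decision.

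When the counting test holds, every candidate that nobody reports is refuted. So only finitely many candidates need checking.

**Theorem 3.** Suppose that one of the following holds:

a) $D$ is $(3f+1)$-propagating.

b) $D$ is $(2f+1)$-propagating, and in round 1 each adversary sends the same value, or no value, to all its regular out-neighbors.

Then Algorithm 2 achieves terminating retrieval, with all decisions made by round $T_A+1$. In case b), all regular nodes decide on the same table.

*Proof.* Lemmas 2–4 apply to the new records. At a decision, $W=V$ as in Theorem 2. For $s\in R$, the starting set for the candidate $x_s$ contains no regular node. By Lemma 4(i), $x_s$ is never refuted, so all decisions are correct.

Every regular node relays through round $N\ge T_A+1$. After round $T_A+1$, therefore, $R\subseteq K$ and the counting test holds. Fix $s\in V$.

In case a), suppose that $x\ne x'$ are both unrefuted. Let $Z$ and $Z'$ be the final sets of their replays, and let $S=R\setminus(Z\cup Z')$, which contains $i$. A node of $S$ has at most $f$ in-neighbors in each of $Z$, $Z'$ and $A$. So $S$ is not $(3f+1)$-reachable, and by Lemma 1(i) some $u\in S$ names $s$. Since $u\notin Z\cup Z'$, we get $x=y_u(s)=x'$, a contradiction.

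In case b), all regular nodes naming $s$ report the same candidate $y$. By Lemma 4(iii), every other candidate is refuted after round $T_A+1$. By Lemma 4(i), $y$ is never refuted at any regular node. Hence all regular nodes decide, and their tables coincide. ∎

## IV. Topology Analysis

### A. Time Complexity

In this subsection, algorithms are deterministic and may use unlimited computation and message size. An algorithm is *correct on* a digraph if it achieves terminating retrieval for all initial values and all $f$-local adversaries. We write $0$ and $1$ for two distinct safe values.

**Theorem 4.** Let $f\ge1$.

i) For every $N\ge4f+1$, there is an undirected strongly $(2f+1)$-robust graph on $N$ nodes on which every correct algorithm has an execution where some regular node decides no earlier than round $N-2f-1$. This holds even if the graph is known.

ii) Let $r=2f+g$ with $1\le g\le f$, let $N\ge6f+4$, and put $n=\lfloor(N-1)/3\rfloor$. There is an $r$-propagating digraph $D$ on $N$ nodes with $T_r\le g+3$ and with $T_A\le4$ for every $f$-local $A$, for which the following holds. Every algorithm that is correct on all $r$-propagating digraphs on $V$ has an execution on $D$ where some regular node decides no earlier than round $\lceil n/g\rceil$. This holds even if each node also knows $V$ and its out-neighbors.

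For $f=0$, the bound in i) is given by a directed cycle. Both parts of the theorem rest on the next lemma.

**Lemma 5.** Let $U,B_0,B_1,M$ partition the nodes of a digraph $D'$ in which $B_0$ and $B_1$ are each $f$-local. Let $s\in U$, and suppose that every path from $s$ to $M$ avoiding $B_0\cup B_1$ has at least $\ell$ edges. Then any algorithm correct on $D'$ has an execution on $D'$ in which the nodes of $M$ are regular and none decides before round $\ell$.

Suppose further that $D$ differs from $D'$ only in edges inside $U$, that $U$ is $f$-local in $D$, and that a node's knowledge of the graph is limited to $V$ and its own neighbors. Then there is also such an execution on $D$.

*Proof.* Run the algorithm in an auxiliary system obtained from $D'$ by replacing $U$ with two copies $U^0$ and $U^1$. The copy of $s$ in $U^b$ has value $b$, and all other values are $0$. Edges inside $U$ are reproduced inside each copy. A message sent into $U$ from outside goes to both copies of its recipient. Nodes of $B_b$ receive their messages from $U$ through $U^b$, and nodes of $M$ receive theirs through $U^0$. All other edges are unchanged.

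By induction on $k$, the two copies of a node at distance more than $k$ from $s$ within $U$ have equal states after round $k$. The in-neighbors of $M$ in $U$ are at distance at least $\ell-1$. Their two copies therefore generate the same messages in rounds $1,\dots,\ell-1$.

For $b\in\{0,1\}$, consider the execution $E_b$ on $D'$ with $x_s=b$, all other values $0$, and $A=B_{1-b}$. The adversaries send what they send in the auxiliary system. Through round $\ell-1$, the regular nodes behave as $U^b$, $B_b$ and $M$ do in that system. A node of $M$ thus has the same view in $E_0$ and $E_1$. Its entry for $s$ must differ between them, so it cannot have decided.

On $D$, take $A=U$, and let the adversaries send each node outside $U$ what it receives from $U$ in the auxiliary system. The nodes of $M$ again have the same view, so they do not decide before round $\ell$. ∎

*Proof of Theorem 4.* i) Take an undirected path with $N-2f$ nodes and add $2f$ hubs, each adjacent to all other nodes. If a set $S$ contains a hub or equals the path, one of its nodes is adjacent to all of $V\setminus S$. Any other nonempty $S$ has a node with $2f$ hubs and a path neighbor outside $S$. So the graph is strongly $(2f+1)$-robust.

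Split the hubs into sets $B_0,B_1$ of size $f$. Let $s$ be one end of the path, let $M$ consist of the other end, and let $U$ be the path without $M$. Apply Lemma 5 with $\ell=N-2f-1$.

ii) *Construction.* Take three classes $B_0=\{b_j\}$, $B_1=\{c_j\}$ and $U=\{u_j\}$, with $j\in\mathbb Z_n$, and a set $M$ of $N-3n\ge1$ further nodes. The edges of $D$ are as follows.

- Each class is a complete digraph.
- A node of index $j$ receives edges from the nodes of indices $j-f,\dots,j-1$ in each of the other two classes.
- Each node of $M$ receives edges from $b_{n-f},\dots,b_{n-1}$, from $c_{n-f},\dots,c_{n-1}$, and from $u_{n-g},\dots,u_{n-1}$. It sends an edge to every node outside $M$.

The digraph $D'$ is the same, except that the in-neighbors of $u_j$ within $U$ are only $u_{j-g},\dots,u_{j-1}$. Each class is $f$-local in both digraphs. In both, spreading from a source in $M$ with threshold at most $r$ covers $V$ in two steps.

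*$D$ is fast.* Use threshold $2f+h$, where $1\le h\le f$. The digraph $D-M$ is symmetric under shifting indices and permuting classes, so consider the source $b_0$. Step 1 reaches $B_0$ and all $c_j,u_j$ with $1\le j\le f$. For $t=1,\dots,h$, the nodes $c_{f+t}$ and $u_{f+t}$ have $3f$ in-neighbors reached by step $t$, so they are reached by step $t+1$.

After step $h+1$, every remaining node of $B_1\cup U$ has $f+h$ reached in-neighbors in its own class and $f$ in $B_0$. So step $h+2$ covers $V\setminus M$. If $h\le g$, one more step covers $M$. Taking $h=g$ gives $T_r\le g+3$. Taking $h=1$ gives $T_A\le T_{2f+1}\le4$.

*$D'$ is $r$-propagating.* By shift symmetry of $D'-M$, consider a source of index $0$ in any class. Step 1 reaches $b_1,\dots,b_f$, $c_1,\dots,c_f$ and $u_1,\dots,u_g$. Suppose that $b_j$ and $c_j$ have been reached for $1\le j<f+t$, where $1\le t\le n-f$. Then each of $b_{f+t}$ and $c_{f+t}$ has at least
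$$(f+t-1)+f+\max\{g-t+1,0\}\ge r$$
reached in-neighbors. Hence all of $B_0\cup B_1$ is reached. The nodes $u_{g+1},u_{g+2},\dots$ follow in turn, each with $2f+g$ reached in-neighbors. Finally $M$ is reached.

*The delay.* An edge of $D'$ inside $U$ advances the index by at most $g$. A path from $u_0$ to $M$ avoiding $B_0\cup B_1$ therefore has at least $\lceil(n-g)/g\rceil+1=\lceil n/g\rceil$ edges. Apply Lemma 5 with $s=u_0$. ∎

The bound in ii) is asymptotically tight within a factor of three when $r$ is known. To see this, take any $r$-propagating digraph and $s\in R$, and write $P_t=P_t^{f+1}(s;R)$ and $P_0=\{s\}$. If $R\setminus P_{t+1}$ is nonempty, it does not hear $s$, so one of its nodes has $r$ in-neighbors outside it. At most $f$ of these are in $A$ and at most $f$ are in $P_t$. Hence $|P_{t+1}\setminus P_t|\ge g$, and $T_A\le\max\{1,\lceil(|R|-1)/g\rceil\}$. Replacing $|W|-1$ by $\lceil(|W|-1)/g\rceil$ in (2), the proof of Theorem 1 gives decisions by round $\lceil(N-1)/g\rceil$.

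The one global parameter that Algorithm 1 uses cannot be dropped.

**Proposition 1.** If nodes are given only their own label, value and in-neighbors, no algorithm is correct on all $(2f+1)$-propagating digraphs for both $f=0$ and $f=1$.

*Proof.* Take the complete digraph on $\{1,2,3,4\}$ with $f=1$ and $A=\{4\}$. Let node 4 behave as a regular node that is also fed by an infinite path $\cdots\to w_2\to w_1\to4$ of regular nodes. Node 1 decides in some round $k$, with no $w_j$ in its table.

Now make $w_1,\dots,w_{k+1}$ real, add the edge $4\to w_{k+1}$, and let all nodes be regular. This digraph is strongly connected, hence 1-propagating. Node 1 has the same view through round $k$, so it decides incorrectly. ∎

### B. Robustness, Propagation and Agreement

Propagating digraphs can contain many more adversaries than strongly robust ones, but the fraction of adversaries is still limited.

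**Proposition 2.** Let $r>f$.

i) If $D$ is strongly $r$-robust, then $|A|\le f$.

ii) If $D$ is $r$-propagating and $N\ge r$, then $|A|\le fN/r$.

*Proof.* i) The set $R$ is not $r$-reachable, so some regular node has all of $A$ among its in-neighbors.

ii) Let $s\in A$. If $R\setminus N_s^+$ is nonempty, it does not hear $s$, so one of its nodes has $r$ in-neighbors outside it. At most $f$ of these are adversarial, so $|R\cap N_s^+|\ge r-f$. Counting the edges from $A$ to $R$ gives
$$|A|\min\{r-f,|R|\}\le f|R|.$$
If $|R|<r-f$, this yields $|A|\le f$ and $N<r$, which is excluded. Hence $(r-f)|A|\le f|R|$, as claimed. ∎

Under ii), the error in (1) is at most $f|I|/r$. The outputs of different nodes may still differ, because an adversary can give them different values.

To remove this disagreement, we use two results of Pease, Shostak and Lamport [18]. In a complete synchronous network of $N\ge3t+1$ known nodes with at most $t$ faults, the regular nodes can agree in $t+1$ rounds on a table containing all regular values. With three nodes and one fault, they cannot. Emulating a complete network by CPA is a known technique [19]. Theorem 2 and Proposition 2 supply the membership list and the global fault bound that it needs here.

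**Corollary 1.** If $D$ is $(3f+1)$-propagating and $N\ge3f+1$, the regular nodes can decide on one common table in $O(N^2)$ rounds without knowing $N$. They then output the same average, within $f|I|/(3f+1)$ of $x_a$. For $f\ge1$, there are arbitrarily large $3f$-propagating digraphs on which no deterministic algorithm achieves terminating retrieval with a common table.

*Proof.* After running Algorithm 1, all regular nodes know $V$, so they can start a second phase together in round $N+1$. By Proposition 2, $|A|\le t=\lfloor(N-1)/3\rfloor$.

To emulate one round of a complete network, run the acceptance rule afresh for $N-1$ rounds, with each node's list of outgoing messages as its record. All messages between regular nodes are delivered correctly. Now run the protocol of [18] for $t+1$ emulated rounds.

For the last claim, take $D-M$ from Theorem 4(ii). The calculation with $h=f$ shows that it is $3f$-propagating, and its three classes are $f$-local. Three processors, each simulating one class with its own input, could use a common-table algorithm to solve the three-node problem with one fault. ∎

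## V. Example

Let $f\ge1$ and take a complete binary tree of height $h\ge1$. Replace each vertex by a group of $3f+1$ nodes, and join adjacent groups completely, in both directions. Then $N=(3f+1)(2^{h+1}-1)$, and each node has at most $9f+3$ neighbors.

With threshold $3f+1$, step $t\ge2$ covers all groups within tree distance $t$ of the source. Hence $T_{3f+1}\le2h$. Corrupt $f$ nodes in every leaf group that is a left child. This set is $f$-local and has $f2^{h-1}>N/16$ nodes. By Proposition 2(i), the graph is not strongly $(2f+1)$-robust.

For $f=1$ and $h=17$, there are 1,048,572 nodes, of which 65,536 are adversarial. By Theorems 1 and 2, every regular node knows this exact size and has decided by round 34. A timer set to $2N-1$ would run for more than two million rounds.

## VI. Conclusion

Synchronous resilient retrieval needs no bound on the network size. Wherever SABA succeeds, the regular nodes can detect completion by round $N-1$. Among $r$-propagating digraphs with $r\ge2f+1$, deterministic stopping in a time bounded in terms of $f$ and the spreading time is possible exactly when $r\ge3f+1$.

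The cost is that nodes relay neighbor lists as well as values, and we have not bounded the length of forged lists. Two further questions remain open. One is whether Theorem 4(ii) holds for undirected graphs. The other is whether nodes on $(3f+1)$-propagating digraphs can halt, as well as decide, within $O(T_A)$ rounds.

## References

[1] M. Safi and S. M. Dibaji, "Resilient distributed averaging," arXiv:2107.12450, 2021.

[2] S. M. Dibaji, M. Safi, and H. Ishii, "Resilient distributed averaging," *Proc. American Control Conference*, 2019.

[3] C.-Y. Koo, "Broadcast in radio networks tolerating Byzantine adversarial behavior," *Proc. PODC*, 2004.

[4] A. Pelc and D. Peleg, "Broadcasting with locally bounded Byzantine faults," *Inf. Process. Lett.*, vol. 93, 2005.

[5] H. Zhang and S. Sundaram, "Robustness of information diffusion algorithms to locally bounded adversaries," *Proc. American Control Conference*, 2012.

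[6] L. Tseng, N. Vaidya, and V. Bhandari, "Broadcast using certified propagation algorithm in presence of Byzantine faults," *Inf. Process. Lett.*, vol. 115, 2015.

[7] A. Ichimura and M. Shigeno, "A new parameter for a broadcast algorithm with locally bounded Byzantine faults," *Inf. Process. Lett.*, vol. 110, 2010.

[8] C. Litsas, A. Pagourtzis, G. Panagiotakos, and D. Sakavalas, "On the resilience and uniqueness of CPA for secure broadcast," IACR ePrint 2013/738.

[9] T. Charalambous and C. N. Hadjicostis, "When to stop iterating in digraphs of unknown size? An application to finite-time average consensus," *Proc. European Control Conference*, 2018.

[10] M. Poke, T. Hoefler, and C. W. Glass, "AllConcur: Leaderless concurrent atomic broadcast," *Proc. HPDC*, 2017.

[11] M. Nesterenko and S. Tixeuil, "Discovering network topology in the presence of Byzantine faults," arXiv:cs/0611116, 2006.

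[12] E. Alchieri, A. Bessani, J. Fraga, and F. Greve, "Byzantine consensus with unknown participants," *Proc. OPODIS*, 2008.

[13] H. Heydari, R. Vassantlal, and A. Bessani, "Knowledge connectivity requirements for solving BFT consensus with unknown participants and fault threshold," arXiv:2405.06055, 2024.

[14] P. Khanchandani and R. Wattenhofer, "Byzantine agreement with unknown participants and failures," arXiv:2102.10442, 2021.

[15] S. Chatterjee, G. Pandurangan, and P. Robinson, "Byzantine-resilient counting in networks," arXiv:2204.11951, 2022.

[16] D. Mazières, "The Stellar consensus protocol: A federated model for Internet-level consensus," Stellar Development Foundation, 2015.

[17] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distributed Computing*, vol. 1, 1986.

[18] M. Pease, R. Shostak, and L. Lamport, "Reaching agreement in the presence of faults," *J. ACM*, vol. 27, 1980.

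[19] A. Pagourtzis, G. Panagiotakos, and D. Sakavalas, "Reliable broadcast with respect to topology knowledge," *Distributed Computing*, vol. 30, 2017.
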